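# Pinsker's Bound in Equidistant Regression: a Sharp Condition for Almost All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Summary.** A periodic regression function is observed at $n$ equidistant points with Gaussian errors. It belongs to a shift-invariant trigonometric ellipsoid whose weights $a_k$ need not be monotone but grow at least like some positive power of the frequency. We determine which conditions $\sum U(|k|)a_k^{-2}<\infty$, with $U$ nondecreasing, guarantee Pinsker's asymptotics of the minimax $\mathbf L_2$-risk for almost all $n$. If, for large $x$,
$$U(x)=\exp\Big\{\tfrac12(\log\log x)^2+\tfrac{t}{\sqrt3}(\log\log x)^{3/2}\Big\},$$
then the largest possible upper density of the exceptional sample sizes is exactly $1-\Phi(t)$, where $\Phi$ is the standard normal distribution function. If the best equidistant design with at most $n$ points may be used, the critical function is $U(x)=\log x$.

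AMS *subject classification:* 62G08, 62C20, 11K65.

*Key words:* ellipsoid, asymptotic minimax risk, equidistant design, aliasing, exceptional sample sizes, Erdős–Turán law.

## 1 Introduction

Pinsker (1980) found the exact asymptotics of the minimax risk over an ellipsoid in white noise. There the answer depends only on the lengths of the semi-axes, and not on the frequencies to which they are attached. Allard (2025) gives recent refinements.

Regression versions are due to Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich (1996). For smooth classes they also follow from asymptotic equivalence with white noise; see Brown and Low (1996), Rohde (2004) and Reiß (2008).

Belitser and Levit (1996) treated the equidistant design for ellipsoids with general, possibly nonmonotone, weights $a_k$. Such weights describe, for instance, signals whose spectrum has large gaps. Their upper bound requires one of two conditions, called $\mathcal F_3$ and $\mathcal F_4$. The first is automatic for monotone weights with $\sum a_k^{-2}<\infty$. In general, however, each condition forces all semi-axes above the Nyquist frequency $n/2$ to be negligible. We ask how far this requirement can be relaxed.

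Some condition is needed, because the design does not separate two frequencies whose difference is divisible by $n$. For a given ellipsoid this may happen at some sample sizes and not at others. We therefore study the set of those $n$ at which Pinsker's bound is not attained.

We consider shift-invariant ellipsoids contained in a Sobolev ball of some positive order, which may be arbitrarily small. Conditions are written as $\sum U(|k|)a_k^{-2}<\infty$. The answer depends strongly on which sample sizes are to be covered.

- For all large $n$, the function $U(x)=x$ suffices, and no smaller power of $x$ does.
- For almost all $n$, the function $U(x)=\exp\{\kappa(\log\log x)^2\}$ suffices if and only if $\kappa>1/2$. Inside the critical window, the worst upper density of the exceptional set follows the normal law.
- For the best equidistant design with at most $n$ points, $U(x)=\log x$ suffices, and no function of smaller order does.

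The second statement is our main result. It rests on the product $\prod_{p\mid n}(\log X/\log p)$ over the prime factors of $n\le X$. We show that this product governs, from above and from below, how many sample sizes like $n$ one pair of frequencies can spoil. It obeys the same log-normal law that Erdős and Turán (1967) found for the order of a random permutation.

Averaging over prime sample sizes is a known device in numerical integration (Bakhvalov (1961), Kritzer, Kuo, Nuyens and Ullrich (2019)) and in sparse Fourier recovery (Iwen (2010)). We borrow it for the positive half of the third statement. Our counterexamples cover most integers up to $X$ by divisors of a few numbers. A related covering problem, for differences and for all integers up to $X$, is posed by Umans and Wang (2025).

## 2 The model and main results

We observe
$$Y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
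where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. The real function $f$ is written as $f=\sum_{k\in\mathbf Z}\theta_ke_k$, with $e_k(x)=e^{2\pi\mathrm ikx}$. Let $a_k=a_{-k}>0$ satisfy $\sum a_k^{-2}<\infty$, and put
$$\Theta=\Big\{f:\ \sum_k a_k^2|\theta_k|^2\le Q\Big\},\qquad w_k=Q/a_k^2 .$$
The word *ellipsoid* always refers to such a class. The Fourier series of its members converge absolutely.

With $\|\cdot\|$ the norm of $\mathbf L_2[0,1]$, define
$$R_n(\hat f)=\sup_\Theta\mathbf E_f\|\hat f-f\|^2,\qquad r_n=\inf_{\hat f}R_n(\hat f),\qquad r_n^*=\min_{m\le n}r_m .$$
If $f$ vanishes on the design, then $f$ and $-f$ give the same observations. Hence
$$r_n\ge\|f\|^2\quad\text{whenever } f\in\Theta \text{ and } f(i/n)=0\text{ for all } i .\tag{2.2}$$

Pinsker's value is
$$d_n=\min_{c>0}\Big\{Qc^2+\frac{\sigma^2}n\sum_k(1-ca_k)_+^2\Big\}.\tag{2.3}$$
Differentiation shows that the minimizer $c_n$ satisfies
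$$Qc_n=\frac{\sigma^2}n\sum_ka_k(1-c_na_k)_+,\qquad d_n=\frac{\sigma^2}n\sum_k(1-c_na_k)_+ .\tag{2.4}$$
Taking $Qc^2=v$ in (2.3) gives
$$d_n\le v+\frac{\sigma^2}n\,\#\{k:\ w_k>v\},\qquad v>0.\tag{2.5}$$
It follows that $Qc_n^2\le d_n$, that $c_n$ and $d_n$ decrease to zero, and that $nd_n$ increases to infinity.

The following lower bound is Pinsker's, stated uniformly over designs (cf. Golubev and Nussbaum (1990)). We include a proof because our designs may confound frequencies.

**Proposition 1** *For every ellipsoid, the minimax risk is at least $d_n(1+o(1))$, uniformly over nonrandom designs with at most $n$ points. In particular, $r_n\ge r_n^*\ge d_n(1+o(1))$.*

We next define the estimator. Let $\eta_n\in(0,1]$ be nonincreasing. Unless a constant value is specified, $\eta_n=1/\log(n+2)$. Put
$$\bar c_n=c_n+\eta_n\sqrt{d_n/Q},\qquad S_n=\{k:\ \bar c_na_k<1\},$$
$$\hat f_n=\sum_{k\in S_n}(1-\bar c_na_k)\hat\theta_ke_k,\qquad \hat\theta_k=\frac1n\sum_{i=1}^nY_i\,e_{-k}(i/n).\tag{2.6}$$
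This is Pinsker's filter with a slightly raised threshold. The set $S_n$ may contain frequencies far above $n/2$. Its aliases have total weight
$$A_n=\sum_{k\in S_n}\sum_{l\ne0}w_{k+ln},$$
and we call $E=\{n:\ A_n>\eta_n^2d_n\}$ the *exceptional set*. The upper density of $E$ is $\limsup_{X\to\infty}X^{-1}|E\cap[1,X]|$.

A *multiplier* is a nondecreasing function $U:[0,\infty)\to[1,\infty)$. We use two conditions:
$$\mathcal G(\gamma):\quad\inf_{k\ge1}k^{-\gamma}a_k>0,\qquad\qquad\mathcal H(U):\quad\sum_kU(|k|)a_k^{-2}<\infty .$$
Write $\ell(x)=\log\log x$. The *index* of $U$ is
$$t(U)=\liminf_{x\to\infty}\frac{\log U(x)-\ell(x)^2/2}{\ell(x)^{3/2}/\sqrt3}\in[-\infty,\infty].$$

**Theorem 1** *Suppose that $\mathcal H(U)$ holds, and that $\mathcal G(\gamma)$ holds for some $\gamma>0$. Then $E$ has upper density at most $1-\Phi(t(U))$. As $n\to\infty$ outside $E$,*
$$r_n=d_n(1+o(1)),\qquad R_n(\hat f_n)=d_n(1+o(1)).$$

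No other estimator has a better guarantee, even if an arbitrary constant factor in the risk is tolerated.

**Theorem 2** *Let $0<\gamma<1/2$ and $t(U)<\infty$. There are an ellipsoid satisfying $\mathcal G(\gamma)$ and $\mathcal H(U)$, and a set $\mathcal N$ of upper density $1-\Phi(t(U))$, such that*
$$r_n/d_n\to\infty\qquad\text{as }n\to\infty,\ n\in\mathcal N .$$

Together the two theorems give the following criterion.

**Corollary 1** *Fix $0<\gamma<1/2$ and a multiplier $U$. The following are equivalent:*

(i) *every ellipsoid satisfying $\mathcal G(\gamma)$ and $\mathcal H(U)$ has $r_n=d_n(1+o(1))$ outside some set of density zero;*

(ii) $t(U)=\infty$.

For instance, let $U(x)=\exp\{\kappa\,\ell(x)^2\}$ for large $x$. The worst upper density of sample sizes at which Pinsker's bound fails is $0$ for $\kappa>1/2$, is $1/2$ for $\kappa=1/2$, and is $1$ for $0<\kappa<1/2$.

A much weaker condition is enough if the number of design points may be lowered.

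**Theorem 3** (i) *Suppose that $\mathcal G(\gamma)$ holds for some $\gamma>0$ and that $\sum a_k^{-2}\log(2+|k|)<\infty$. Then*
$$r_n^*=d_n(1+o(1)).$$
*Moreover, for each $\varepsilon>0$, all but $o(X/\log X)$ primes $p\le X$ satisfy $r_p\le(1+\varepsilon)d_p$.*

(ii) *Let $0<\gamma<1/2$ and $\liminf_{x\to\infty}U(x)/\log x=0$. Then some ellipsoid satisfying $\mathcal G(\gamma)$ and $\mathcal H(U)$ has $\limsup r_n^*/d_n=\infty$.*

**Remark 1.** If $\mathcal G(\gamma)$ holds with $\gamma>1/2$, or if $\sum|k|a_k^{-2}<\infty$, then $r_n=d_n(1+o(1))$ along all $n$. These cases fall under the conditions of Belitser and Levit (1996), and they also follow from Lemma 1 below. Indeed, take $\eta_n$ constant. In both cases $S_n\subset(-n/2,n/2)$ for large $n$. In the first, $A_n=|S_n|\,O(n^{-2\gamma})=o(d_n)$. In the second, $A_n\le\sum_{|k|>n/2}w_k=o(1/n)$.

**Remark 2.** The upper bounds use only the means and covariances of the errors, and the counterexamples use only (2.2). So Theorems 1–3 also hold when the risk is maximized over all error distributions with mean zero and variance $\sigma^2$.

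**Remark 3.** Sharpness is meant within the scale of conditions $\mathcal H(U)$. An individual ellipsoid may behave better than its multiplier suggests. We do not know whether $\mathcal G(\gamma)$ can be dropped from Theorems 1 and 3(i), or whether upper density can be replaced by natural density in Theorem 2.

## 3 Examples

**Example 1.** Let $0<\delta<1$ and
$$\sum_k|k|^\delta a_k^{-2}<\infty.\tag{3.1}$$
Since $|f(x+h)-f(x)|^2\le\sum w_k|e_k(h)-1|^2$, the class $\Theta$ is then bounded in the Hölder space of order $\delta/2$. Condition $\mathcal G(\delta/2)$ is automatic and the index is infinite. Here the exact exponent of the number of exceptions can be found.

**Corollary 2** *Under* (3.1), $|E\cap[1,X]|\le X^{1-\delta/2+o(1)}$. *Conversely, there is an ellipsoid satisfying* (3.1) *such that, for arbitrarily large $X$, at least $X^{1-\delta/2-o(1)}$ integers $n\le X$ have $r_n\ge\frac43d_n$.*

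**Proof.** Apply Lemma 2 below with $\mathcal T=\{n:X/2<n\le X\}$ and $Z=\sqrt X$. Only frequencies $|k|>X/4$ contribute to the first sum in (4.3). By Lemma 1 and (3.1), their number in $S_X$ is at most
$$X^{o(1)}\min\{Xd_X,\ X^{-\delta}/d_X\}\le X^{(1-\delta)/2+o(1)} .$$
By (4.4) and the divisor bound, the first sum is therefore at most $X^{1-\delta/2+o(1)}$. For every $\varepsilon\in(0,\delta)$, the second term in (4.3) is at most
$$X^{1+o(1)}\sum_{|j|>\sqrt X}w_j|j|^\varepsilon\le X^{1-(\delta-\varepsilon)/2+o(1)} .$$
Summing over dyadic ranges proves the first assertion.

For the second, put
$$K_j=2^{j!},\qquad v_j=\frac{K_j^{-1-\delta}}{\log K_j},\qquad N_j=\Big\lfloor\frac{K_j^{1-\delta}}{\log^2K_j}\Big\rfloor,\qquad j\ge3 .$$
At stage $j$, offer the weight $v_j$ to the frequencies $1\le|k|\le K_j$. Offer the weight $3v_j$ to the frequencies $\pm lK_j$ with $K_j<l\le K_j+N_j$. Let $w_k$ be the largest weight offered to $k$, and let $w_0=1$. Stage $j$ contributes $O(1/\log K_j)$ to $\sum|k|^\delta w_k$, so (3.1) holds.

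Let $K_j^2\le n<K_j^2+N_jK_j$. By (2.5),
$$d_n\le v_j+\sigma^2K_j^{-2}\big(2N_j+O(K_{j-1}^2)\big)=v_j(1+o(1)).$$
On the other hand, $n=lK_j-k$ with $l$ as above and $1\le k\le K_j$. The function
$$\sqrt{3v_j/2}\,\big(\cos2\pi lK_jx-\cos2\pi kx\big)$$
belongs to $\Theta$ and vanishes on the design. Hence $r_n\ge3v_j/2$ by (2.2). There are $N_jK_j$ such $n$, and we take $X=2K_j^2$. □

**Example 2.** Let $\alpha>1/2$, and let $q>2\alpha+1$ be an integer. Put $a_{\pm j^q}=j^\alpha$ for $j\ge1$, and $a_k=e^{|k|}$ for all other $k$. Thus the semi-axes of a Sobolev ellipsoid are moved to the $q$th powers.

The other frequencies add only $O(n^{-1}\log n)$ to $d_n$. So $d_n$ has the usual Sobolev asymptotics (Belitser and Levit (1996), Corollary 3):
$$d_n=\big(Q(2\alpha+1)\big)^{\frac1{2\alpha+1}}\Big(\frac{2\alpha\sigma^2}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}}(1+o(1)).\tag{3.2}$$

The largest $w_k$ with $|k|>n$ has order $n^{-2\alpha/q}$, which is much larger than $d_n$. Conditions $\mathcal F_3$ and $\mathcal F_4$ therefore fail. Any estimator confined to the frequencies $|k|\le n$ even loses the rate in (3.2).

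Nevertheless, (3.1) holds for all $\delta<(2\alpha-1)/q$. Hence $r_n$ has the asymptotics (3.2) for almost all $n$, and (2.6) attains them. Exceptions do occur. For $n=j^q$, applying (2.2) to a multiple of $1-\cos2\pi nx$ shows that $r_n$ has order at least $n^{-2\alpha/q}$.

## 4 Proofs

The letter $p$ always denotes a prime, and $\omega(n)$ is the number of distinct prime factors of $n$. We use the following classical facts (Hardy and Wright (1979), Chapters XVIII and XXII).

- The divisor bound: an integer $m$ has at most $m^{o(1)}$ divisors.
- Mertens' formula: $\sum_{p\le x}1/p=\ell(x)+O(1)$.
- All but $o(X)$ integers $n\le X$ satisfy $\omega(n)\le\ell(X)+\ell(X)^{3/5}$.
- The prime number theorem, with its consequence $\operatorname{lcm}(1,\dots,X)\le e^{2X}$ for large $X$.

**Proof of Proposition 1.** Use the real basis $\phi_0=1$, $\phi_k=\sqrt2\cos2\pi kx$, $\phi_{-k}=\sqrt2\sin2\pi kx$, $k\ge1$. All sums below run over the finite set $\{k:c_na_k<1\}$. Put
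$$b_k=c_na_k,\qquad\lambda_k=1-b_k,\qquad D=\sum\lambda_k=nd_n/\sigma^2,\qquad V=\sum b_k\lambda_k\le D .$$
By (2.4), the function $f=\sigma n^{-1/2}\sum z_k\phi_k$ lies in $\Theta$ exactly when
$$q(z):=\sum b_k^2z_k^2\le V.$$

For a design $(x_i)$, the Fisher information about $z_k$ is $I_k=n^{-1}\sum_i\phi_k^2(x_i)$. We have $I_0\le1$ and $I_k+I_{-k}\le2$, so $\sum\lambda_k^2I_k\le\sum\lambda_k^2$.

Take a prior density $\psi^2$, where $\psi$ is Lipschitz and vanishes outside $\{q\le V\}$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $z_k$ from below by $1/(I_k+4\int(\partial_k\psi)^2)$. Using $1/x\ge2\lambda_k-\lambda_k^2x$ and summing, we find that the minimax risk $r$ satisfies
$$nr/\sigma^2\ge D+V-\mathcal E(\psi),\qquad\mathcal E(\psi)=4\sum\lambda_k^2\int(\partial_k\psi)^2.\tag{4.1}$$

Fix $\tau\in(0,1/2)$ and put $\rho=1-\tau$. If $V<8/\tau^2$, let $\psi$ be proportional to $\prod\cos(\pi z_k/2m_k)$ on the box $|z_k|\le m_k=(\lambda_k/b_k)^{1/2}$. Then $\mathcal E(\psi)=\pi^2V\le8\pi^2/\tau^2$.

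If $V\ge8/\tau^2$, let $\psi_0^2$ be the product of the $N(0,\rho\lambda_k/b_k)$ densities. Take $\psi$ proportional to $\chi\psi_0$, where
$$\chi=\Big(1-\frac{|q-\rho V|}{\tau V}\Big)_+ .$$
Under $\psi_0^2$, the variable $q$ has mean $\rho V$ and variance at most $V/2$, because $b_k\lambda_k\le1/4$. Hence
$$\int\chi^2\psi_0^2\ge1-\frac{2\sqrt{V/2}}{\tau V}\ge\frac12 .$$
Integration by parts gives
$$\mathcal E(\chi\psi_0)=\int\Big(\frac{2V}\rho-\frac q{\rho^2}\Big)\chi^2\psi_0^2+4\int\sum\lambda_k^2(\partial_k\chi)^2\psi_0^2 .$$
On the support of $\chi$ we have $(2\rho-1)V\le q\le V$. There the first bracket is at most $V/\rho^2$, and
$$4\sum\lambda_k^2(\partial_k\chi)^2\le q/(\tau V)^2\le1/8.$$
Thus $\mathcal E(\psi)\le V/\rho^2+1/4$.

In both cases (4.1) yields
$$nr/\sigma^2\ge(2-\rho^{-2})D-8\pi^2/\tau^2 .$$
Since $D\to\infty$ and $\tau$ is arbitrary, the proposition follows. □

The next two lemmas reduce the upper bounds to counting divisors.

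**Lemma 1** *The sets $S_n$ increase with $n$, and*
$$|S_n|\le\frac{2nd_n}{\sigma^2\eta_n},\qquad w_k>\eta_n^2d_n\quad\text{for }k\in S_n.\tag{4.2}$$
*If $n\notin E$, then $R_n(\hat f_n)\le(1+2\eta_n)^2d_n$.*

**Proof.** The sets increase because $\bar c_n$ decreases. For $k\in S_n$ we have $w_k>Q\bar c_n^2\ge\eta_n^2d_n$. Also $\bar c_n\ge(1+\eta_n)c_n$, so $1-c_na_k\ge\eta_n/2$ on $S_n$. The bound on $|S_n|$ now follows from (2.4).

Each $\hat\theta_k$ has variance $\sigma^2/n$ and mean $\theta_k+\tilde\theta_k$, where $\tilde\theta_k=\sum_{l\ne0}\theta_{k+ln}$. By the Cauchy–Schwarz inequality, $|\tilde\theta_k|^2\le\sum_{l\ne0}w_{k+ln}$ on $\Theta$. The bias of $\hat f_n$ therefore has norm at most $\sqrt Q\,\bar c_n+\sqrt{A_n}$. For $n\notin E$ this gives
$$R_n(\hat f_n)\le\frac{\sigma^2}n\sum_k(1-c_na_k)_+^2+\big(\sqrt Q\,c_n+2\eta_n\sqrt{d_n}\big)^2\le(1+2\eta_n)^2d_n .\qquad\square$$

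Given $\mathcal T\subset\{1,\dots,X\}$ and an integer $m\ne0$, let $\nu(m)$ be the number of elements of $\mathcal T$ that divide $m$. Put $\nu(0)=0$ and $\nu^*(H)=\max_{|m|\le H}\nu(m)$.

**Lemma 2** *For every $Z>0$,*
$$|E\cap\mathcal T|\le\sum_{k\in S_X}\sum_{|j|\le Z}\nu(k-j)+\frac{2X}{\sigma^2\eta_X^3}\max_{k\in S_X}\sum_{|j|>Z}w_j\,\nu(k-j).\tag{4.3}$$
*Suppose that $\mathcal G(\gamma)$ holds, and that $\eta_n$ is constant or equals $1/\log(n+2)$. Put $B=5+4/\gamma$. Then, for large $X$,*
$$|k|\le X^{1/\gamma},\qquad|k-j|\le|j|^B\qquad(k\in S_X,\ |j|>X^{1/4}),\tag{4.4}$$
*and*
$$|E\cap\mathcal T|\le X^{3/4+o(1)}+\frac{2X}{\sigma^2\eta_X^3}\sum_{|j|>X^{1/4}}w_j\,\nu^*(|j|^B).\tag{4.5}$$

**Proof.** Let $n\in E\cap\mathcal T$. Consider the pairs $(k,j)$ with $k\in S_X$, $j\ne k$ and $n\mid k-j$. The sum of $w_j$ over these pairs is at least $A_n$, and so exceeds $\eta_X^2d_X$. Hence either some pair has $|j|\le Z$, or the pairs with $|j|>Z$ alone give a sum exceeding $\eta_X^2d_X$. Summing over $n$ and using (4.2) proves (4.3).

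For $k\in S_X$ we have $w_k>\eta_X^2d_1/X$. Together with $\mathcal G(\gamma)$, this gives (4.4).

By (4.2), $|S_X|$ is bounded both by $2Xd_X/(\sigma^2\eta_X)$ and by $\sum w_k/(\eta_X^2d_X)$. Multiplying these bounds gives $|S_X|\le X^{1/2+o(1)}$. Now take $Z=X^{1/4}$ in (4.3) and apply the divisor bound to the first sum. □

For real $s$, write
$$U_s(x)=\exp\Big\{\frac{\ell(x)^2}2+\frac{s\,\ell(x)^{3/2}}{\sqrt3}\Big\},\qquad L=\ell(X),\qquad g(n)=\sum_{p\mid n}\big(L-\ell(p)\big).$$
The following lemma is of Erdős–Kac type and belongs to the classical theory of additive functions (Kubilius (1964)). We prove it by the moment method of Billingsley (1969).

**Lemma 3** *For every real $s$, the proportion of $n\le X$ with $g(n)\le\log U_s(X)$ tends to $\Phi(s)$.*

**Proof.** Put $h(p)=1-\ell(p)/L\in[0,2]$ and $y=X^{1/L}$. An integer $n\le X$ has at most $L$ prime factors above $y$, and each has $h(p)\le L^{-1}\log L$. So $g(n)/L$ differs by at most $\log L$ from
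$$G=\sum_{p\le y}h(p)\mathbf 1\{p\mid n\}.$$

Let $G'$ be the same sum with independent indicators of means $1/p$. Mertens' formula and partial summation give
$$\mu:=\mathbf EG'=L/2+O(1),\qquad\operatorname{Var}G'=L/3+O(1).$$
The summands are bounded, so all moments of the standardized $G'$ tend to those of $N(0,1)$.

For $n$ uniform on $\{1,\dots,X\}$, the probability of divisibility by any given $m$ is within $1/X$ of $1/m$. The $r$th moments of $G-\mu$ and $G'-\mu$ thus differ by at most $(4y)^r/X$, which tends to zero. Hence $(G-L/2)/\sqrt{L/3}$ is asymptotically standard normal. □

**Proof of Theorem 1.** By Proposition 1 and Lemma 1, only the density of $E$ has to be bounded. We may assume $t(U)>-\infty$. Fix a real $s<t(U)$ and let
$$\mathcal T=\{n\le X:\ g(n)\le\log U_s(X),\ \ \omega(n)\le L+L^{3/5}\}.$$
By Lemma 3, $|\mathcal T|=(\Phi(s)+o(1))X$.

Let $H\ge X$ and $1\le m\le H$. Factoring $m=\prod p^{\alpha_p}$ gives the key inequality
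$$\sum_{n\mid m}\ \prod_{p\mid n}\frac{\log p}{\log H}=\prod_{p\mid m}\Big(1+\frac{\alpha_p\log p}{\log H}\Big)\le\exp\Big\{\frac{\log m}{\log H}\Big\}\le e.\tag{4.6}$$
Write $M=\ell(H)=L+u$, where $u\ge0$. The term of (4.6) indexed by $n$ equals $\exp\{-g(n)-u\,\omega(n)\}$. Keeping only $n\in\mathcal T$, we obtain
$$\log\nu^*(H)\le1+\log U_s(X)+u(L+L^{3/5}).$$

Now $L^2/2+uL=M^2/2-u^2/2$ and $0\le M^{3/2}-L^{3/2}\le\frac32uM^{1/2}$. So, with $C$ depending only on $s$,
$$\log\nu^*(H)\le1+\log U_s(H)+CuM^{3/5}-\frac{u^2}2\le1+\log U_s(H)+\frac{C^2}2M^{6/5}.$$

Apply this with $H=|j|^B$, where $|j|>X^{1/4}$. We have $\ell(H)=\ell(|j|)+\log B$ and $\log(1/\eta_X)=O(\ell(|j|))$. Therefore
$$\eta_X^{-3}\nu^*(|j|^B)\le U_s(|j|)\exp\big\{O\big(\ell(|j|)^{6/5}\big)\big\}\le U(|j|)$$
for all large $X$, since $s<t(U)$ and $6/5<3/2$.

By (4.5) and $\mathcal H(U)$, it follows that $|E\cap\mathcal T|=o(X)$. Thus $E$ has upper density at most $1-\Phi(s)$. Let $s\uparrow t(U)$. □

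We turn to the counterexamples. The first step shows that the count obtained from (4.6) is essentially attained, simultaneously for almost all $n$ with large $g(n)$.

**Lemma 4** *Fix a real $s$. For all large $X$ there is a set $\mathcal M$ of positive integers with*
$$|\mathcal M|\le X/U_s(X),\qquad\max_{m\in\mathcal M}\log m\le6L\log X,$$
*such that at least $(1-\Phi(s)-o(1))X$ integers $n\le X$ divide an element of $\mathcal M$.*

**Proof.** Put $\kappa_p=1$ for $p\le\log X$, and $\kappa_p=\log X/\log p$ for $\log X<p\le X$. Then $1\le\kappa_p\le p$. Let $m=\prod_{p\le X}p^{\alpha_p}$ be random, with independent exponents satisfying
$$\mathbf P(\alpha_p\ge j)=\kappa_pp^{-j},\qquad j\ge1 .$$
For $n\le X$ we have
$$\mathbf P(n\mid m)=n^{-1}e^{g_1(n)},\qquad g_1(n)=\sum_{p\mid n}\log\kappa_p .$$
Also $\mathbf E\alpha_p=\kappa_p/(p-1)$, so
$$\mathbf E\log m\le\log X\sum_{p\le X}\frac1{p-1}\le2L\log X .$$

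Given $\alpha_p\ge j\ge1$, the excess $\alpha_p-j$ has mean $1/(p-1)\le\mathbf E\alpha_p$. Hence the conditional mean of $\log m$, given that $n$ divides $m$, is at most $\log n+2L\log X\le3L\log X$. Markov's inequality yields
$$\mathbf P\big(n\mid m\ \text{ and }\ \log m\le6L\log X\big)\ge\frac{e^{g_1(n)}}{2X}.\tag{4.7}$$

The difference $g-g_1$ is nonnegative. Its average over $n\le X$ is at most
$$(L+1)\sum_{p\le\log X}1/p=O(L\log L)=o(L^{3/2}).$$
So Lemma 3 also holds for $g_1$.

Draw $\lfloor X/U_s(X)\rfloor$ independent copies of $m$, and let $\mathcal M$ consist of those with $\log m\le6L\log X$. Fix $s'>s$. By (4.7), an integer $n$ with $g_1(n)>\log U_{s'}(X)$ divides no element of $\mathcal M$ with probability at most
$$\exp\{-U_{s'}(X)/(4U_s(X))\}=o(1).$$
The expected proportion of covered integers is therefore at least $1-\Phi(s')-o(1)$, for every $s'>s$. Some realization does at least as well as the expectation. □

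The second step turns such coverings into an ellipsoid. The weight assigned to each $m$ is spread over many multiples of $m$. Individually these frequencies are too weak to affect Pinsker's value at the sample sizes in question, but on the design their effects add up.

**Lemma 5** *Let $0<\gamma<1/2$ and $\beta=1/2-\gamma$. Suppose that the integers $X_j$ and the numbers $H_j$ tend to infinity. Let $\mathcal M_j$ be nonempty sets of positive integers not exceeding $H_j^\beta$, with*
$$|\mathcal M_j|\,U(H_j)=o(X_j).$$
*Then there is an ellipsoid satisfying $\mathcal G(\gamma)$ and $\mathcal H(U)$ such that, after passing to a subsequence and renumbering,*
$$r_n\ge j\,d_{n'}$$
*whenever $n$ divides an element of $\mathcal M_j$ and $n'\ge X_j/j$.*

**Proof.** We select the subsequence inductively, together with finite sets $F_j$ of frequencies, starting from $F_0=\{0\}$. Given $F_{j-1}$, put
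$$K_j=j\big(1+\sigma^2j|F_{j-1}|\big),\qquad\mu_j=K_j/X_j,\qquad J_j=\lfloor H_j^{1-\beta}\rfloor .$$
Since $1-\beta>2\gamma$, we can take the $j$th term so far out that $X_j$ exceeds the previously chosen values and
$$\mu_j\le\tfrac12,\qquad J_j\ge\max\{K_j,H_j^{2\gamma}\},\qquad|\mathcal M_j|\,\mu_jU(H_j)\le2^{-j}.\tag{4.8}$$
Define
$$B_j=\{\pm lm:\ 1\le l\le J_j,\ m\in\mathcal M_j\}\subset[-H_j,H_j],\qquad F_j=F_{j-1}\cup B_j\cup\{\pm j\}.$$

Let $w_0=1$. For $k\ne0$, let $w_k$ be the largest of the numbers
$$\min\{1/X_{|k|},\ 2^{-|k|}/U(|k|)\}\qquad\text{and}\qquad\mu_j/J_j\quad(j:\ k\in B_j).$$
Put $a_k=(Q/w_k)^{1/2}$. By (4.8), $w_k\le|k|^{-2\gamma}$ for $k\ne0$, and
$$\sum_{k\ne0}U(|k|)w_k\le2+2\sum_j|\mathcal M_j|\,\mu_jU(H_j)<\infty .$$
So both conditions hold.

Next, $\mu_j/J_j\le1/X_j$ for all $j$, and hence $w_k\le1/X_j$ outside $F_{j-1}$. For $n'\ge X_j/j$, inequality (2.5) gives
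$$d_{n'}\le\frac{1+\sigma^2j|F_{j-1}|}{X_j}=\frac{\mu_j}j .$$

Finally, let $n$ divide $m\in\mathcal M_j$. The function
$$f(x)=\sqrt{\mu_j}\,\Big(1-\frac1{J_j}\sum_{l=1}^{J_j}\cos2\pi lmx\Big)$$
vanishes on the design. It belongs to $\Theta$, because
$$\sum_k\frac{|\theta_k|^2}{w_k}\le\mu_j+2J_j\cdot\frac{\mu_j}{4J_j^2}\cdot\frac{J_j}{\mu_j}\le1 .$$
By (2.2), $r_n\ge\|f\|^2\ge\mu_j$. □

**Proof of Theorem 2.** Put $\beta=1/2-\gamma$ and fix real numbers $s>s_0>t(U)$. There are arbitrarily large $H$ with $U(H)\le U_{s_0}(H)$. For such an $H$, let $X$ be the largest integer with
$$6\,\ell(X)\log X\le\beta\log H.$$
Then $\ell(H)=L+O(\log L)$, and so
$$U(H)\le U_{s_0}(X)\,e^{O(L\log L)}=o\big(U_s(X)\big).$$
The set $\mathcal M$ of Lemma 4 thus lies in $[1,H^\beta]$ and satisfies $|\mathcal M|U(H)=o(X)$.

Let $s$ decrease to $t(U)$, taking $H$ sufficiently large for each value of $s$. This produces a sequence $(X_j,H_j,\mathcal M_j)$ as in Lemma 5, such that at least $(1-\Phi(t(U))-o(1))X_j$ integers $n\le X_j$ divide an element of $\mathcal M_j$.

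Take the ellipsoid and the subsequence given by Lemma 5. Put
$$\mathcal N=\bigcup_j\{n:\ X_j/j\le n\le X_j,\ \ n\text{ divides an element of }\mathcal M_j\}.$$
The $j$th set in this union is finite, and on it $r_n\ge jd_n$. Hence $r_n/d_n\to\infty$ along $\mathcal N$.

By construction, the upper density of $\mathcal N$ is at least $1-\Phi(t(U))$. By Theorem 1, all but finitely many elements of $\mathcal N$ lie in $E$, so equality holds. □

**Proof of Theorem 3.** (i) Let $\eta_n=\eta\in(0,1)$ be constant, and let $\mathcal T$ be the set of primes in $(\sqrt X,X]$. Then $\nu^*(H)\le2\log H/\log X$. By (4.5),
$$|E\cap\mathcal T|\le X^{3/4+o(1)}+O\Big(\frac X{\log X}\Big)\sum_{|j|>X^{1/4}}w_j\log|j|=o\Big(\frac X{\log X}\Big).$$
Together with Lemma 1, this proves the assertion about primes.

By the prime number theorem, for large $X$ there is a prime $p\notin E$ in $[(1-\eta)X,X]$. Since $pd_p\le Xd_X$,
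$$r_X^*\le r_p\le(1+2\eta)^2(1-\eta)^{-1}d_X .$$
As $\eta$ is arbitrary, Proposition 1 completes the proof of (i).

(ii) Choose $H_j\to\infty$ with $U(H_j)=o(\log H_j)$. With $\beta=1/2-\gamma$, put
$$X_j=\big\lfloor\tfrac\beta2\log H_j\big\rfloor,\qquad\mathcal M_j=\{\operatorname{lcm}(1,\dots,X_j)\}.$$
The hypotheses of Lemma 5 hold for large $j$. Every $n\le X_j$ divides the element of $\mathcal M_j$. Along the subsequence of that lemma we therefore have $r_{X_j}^*\ge j\,d_{X_j}$. □
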